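# Gradient Noise Makes Cross-Entropy Training Exponentially Faster Under a Two-Sided Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Łojasiewicz analyses of over-parameterized models treat gradient noise as an error term. For cross-entropy, Scaman, Malherbe and Dos Santos bound the time to reach loss $\varepsilon$ by $O(\varepsilon^{-1})$ for gradient descent and by $\widetilde O(\varepsilon^{-4})$ for stochastic gradient descent (SGD). We ask whether noise really slows training, and find that it can do the opposite. Under the same assumptions on the non-convex model, in any fixed dimension, SGD with isotropic Gaussian noise and a small constant step needs only $O(\log^4(1/\varepsilon))$ iterations, while gradient descent needs $\Omega(\varepsilon^{-1})$. This follows from a general law: under a two-sided Łojasiewicz condition with no minimizer, the Langevin diffusion reaches precision $\varepsilon$ in a time of the order of the squared distance to be travelled. We also show that the constants can be exponential in the dimension, and that the best dimension-free rate is exactly $\varepsilon^{-2}$.

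## 1. Introduction

The Kurdyka-Łojasiewicz condition $\|\nabla f\|\ge\varphi(f)$, imposed on a ball around initialization, is a convenient way to explain why over-parameterized models reach zero training loss. Scaman et al. (2022) call it KL\* and attach two integrals to it. The integral of $1/\varphi$ is the *radius* needed to reach precision $\varepsilon$, and the integral of $1/\varphi^2$ is the *time* taken by gradient descent (GD). For SGD, they shrink the step until the accumulated noise is below $\varepsilon$. As a result, their SGD bound is worse than their GD bound for every loss.

One example suggests that this order may be wrong. On $f(\theta)=\log(1+e^{-\theta})$, GD moves a distance of order $\log k$ in $k$ steps. With additive noise, the iterates resemble a random walk that the loss keeps on the positive half-line, and they move a distance of order $\sqrt k$.

For a non-convex model, this argument breaks down. Curvature turns noise into a drift, which can point the wrong way and exceed the exponentially small gradient. We show that the speed-up nevertheless survives. Our contributions are the following:

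1. Under a two-sided KL\* condition with no minimizer, the time taken by the Langevin diffusion is of the order of the squared radius. This is always asymptotically smaller than the time taken by gradient flow.
2. For cross-entropy and any smooth, uniformly conditioned model, we find the order of the hitting time of SGD over a range of steps. The largest step gives $O(\log^4(1/\varepsilon))$.
3. We prove that the optimal dimension-free rate of SGD in this setting is $\varepsilon^{-2}$. The lower bound comes from an explicit model that has no critical point but traps SGD for exponentially long.
4. For nearly linear models, we obtain $\Theta(\log^2(1/\varepsilon))$ for any fixed step and any bounded noise that moves the margins, with dimension-free constants.

*Table 1. Iterations needed to reach cross-entropy $\varepsilon$ with a bounded constant step.*

| Setting | Time | Reference |
|---|---|---|
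| SGD, earlier bound | $\widetilde O(\varepsilon^{-4})$ | Scaman et al. (2022) |
| GD | $\Theta(\varepsilon^{-1})$ | Proposition 5.4 |
| SGD, Gaussian noise, fixed dimension | $O(\log^4(1/\varepsilon))$ | Proposition 5.3 |
| SGD, worst case over the dimension | $\Theta(\varepsilon^{-2})$ | Propositions 5.4, 5.5 |
| SGD, nearly linear model, fixed step | $\Theta(\log^2(1/\varepsilon))$ | Proposition 5.7 |

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats the diffusion, and Section 5 treats SGD on neural networks. Proofs are in Appendix A.

## 2. Related Works

**SGD Under Łojasiewicz Conditions.** Fatkhullin et al. (2022) obtain $O(\varepsilon^{-3})$ under a global Kurdyka-Łojasiewicz condition with $\varphi$ linear near zero, as it is for cross-entropy. Like the analysis of Scaman et al. (2022), theirs uses only an upper bound on the noise. It therefore also covers noiseless gradients, and cannot show that noise helps.

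**Classification Losses.** On separable data, logistic regression has loss of order $1/k$ under GD (Soudry et al., 2018). The same holds under mini-batch SGD, whose noise vanishes with the loss (Nacson et al., 2019). Faster rates are known for large or growing steps (Wu et al., 2024; Kale et al., 2026; Musat & Boumal, 2026). There the step tends to infinity as $\varepsilon\to0$. Our steps are bounded, and the acceleration comes from the noise alone.

**Langevin Dynamics.** Zhang et al. (2017) and Chen et al. (2024) bound hitting times through isoperimetric or Poincaré constants. The latter work uses a temperature of order $\varepsilon/d$ and gives bounds polynomial in $1/\varepsilon$. Our temperature is far above $\varepsilon$, and the Gibbs measure need not be normalizable. The closest works are Fornasier et al. (2025) and Aghion et al. (2019). The first describes contraction followed by diffusion along the set of minimizers, under the Polyak-Łojasiewicz condition. The second studies diffusive spreading in asymptotically flat potentials. To our knowledge, a speed-up over GD under a Łojasiewicz condition has not been shown before.

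**Techniques.** We adapt several classical tools: the twisted-cone proof of Sobolev inequalities in John domains (see Hajłasz, 2001), the exponential weights of Agmon (1982), Girsanov's theorem for discretization (Dalalyan, 2017), and Tanaka's occupation-time argument. The soft margin of Lemma 5.2 is close to the smoothed margin of Lyu & Li (2020).

## 3. Non-Convex Optimization Setup

Let $f:\mathbb R^d\to(0,\infty)$ have a locally Lipschitz gradient. SGD with step $\eta$ is
$$\theta_{k+1}=\theta_k-\eta\,(\nabla f(\theta_k)+\xi_k).$$
We always assume $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|^2\le\sigma^2$, where $\mathbb E_k$ conditions on the past. GD is the case $\sigma=0$. As in Scaman et al. (2022), performance is measured by the hitting time
$$\mathcal T_\varepsilon=\min\{k: f(\theta_k)\le\varepsilon\}.$$
Our main noise model is the basic example of their sub-Gaussian assumption.

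**Assumption 3.1** (Isotropic noise)**.** The $\xi_k$ are independent with law $\mathcal N(0,\frac{\sigma^2}{d}\mathrm{Id})$, and $\sigma>0$.

SGD is then the Euler scheme of the Langevin diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t,\qquad V=f/\tau, \tag{1}$$
with temperature $\tau=\eta\sigma^2/(2d)$ and time step $h=\eta\tau$.

**Notations.** We write $\mathcal B(x,R)$ for the closed Euclidean ball, $\Delta=f(\theta_0)$, and $d\nu=e^{-V}dx$. Throughout, $\varepsilon\le1/3$, $\mathsf M=\log(1/\varepsilon)$ and $\delta\in(0,1/2]$. The positive constants $c$ and $C$ may change from line to line.

## 4. Theoretical Analysis Under a Two-Sided Łojasiewicz Condition

### 4.1. The Two-Sided KL\* Condition

**Assumption 4.1** (Two-sided KL\*)**.** Let $\kappa\ge1$, and let $\varphi:(0,\infty)\to(0,\infty)$ be continuous and non-decreasing, with $\int_0^1du/\varphi(u)=\infty$. The condition holds on a ball if, on that ball,
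$$\varphi(f)\le\|\nabla f\|\le\kappa\,\varphi(f).$$
It is *directional* if, in addition, $-\langle\nabla f,w\rangle\ge\varphi(f)$ for a fixed unit vector $w$.

Define the signed integral $I$ and the radius $R_\varepsilon$ by
$$I(u,v)=\int_u^v\frac{dx}{\varphi(x)},\qquad R_\varepsilon=I(\varepsilon,\Delta).$$
Up to a factor $\kappa$, $R_\varepsilon$ is the distance from $\theta_0$ to $\{f\le\varepsilon\}$. It tends to infinity as $\varepsilon\to0$.

Let $\Lambda=1$ in the directional case and $\Lambda=(2\kappa+1)^{d/2}$ otherwise. Our upper bounds involve the dimension factor
$$\mathsf Q=\Lambda^2d\log(3d\Lambda).$$

### 4.2. Convergence Rates Under Two-Sided KL\*

**Proposition 4.2.** *Fix any temperature $\tau>0$. There are $c,C$, depending only on $\varphi,\kappa,\Delta,\tau,\delta$, such that the following holds. If $\varepsilon\le c$ and Assumption 4.1 holds on $\mathcal B(\theta_0,C\mathsf QR_\varepsilon)$, then, with probability at least $1-\delta$, the first time $T_\varepsilon$ at which the diffusion (1) started at $\theta_0$ reaches $\{f\le\varepsilon\}$ satisfies*
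$$\frac cd\,R_\varepsilon^2\le T_\varepsilon\le C\mathsf Q\,R_\varepsilon^2 .$$

Without the Brownian term, the time is at least $\tau\kappa^{-2}\int_\varepsilon^\Delta\varphi^{-2}$. By Cauchy-Schwarz, $I(\varepsilon,u)^2\le u\int_\varepsilon^u\varphi^{-2}$ for every fixed $u>\varepsilon$. Since $R_\varepsilon\to\infty$, it follows that
$$R_\varepsilon^2=o\Big(\int_\varepsilon^\Delta\varphi^{-2}\Big).$$
Noise therefore helps for *every* admissible $\varphi$. For $\varphi(x)=x^p$ with $p>1$, it improves $\varepsilon^{1-2p}$ to $\varepsilon^{2-2p}$. For $\varphi(x)=x$, it improves $1/\varepsilon$ to $\log^2(1/\varepsilon)$.

The proof replaces the usual descent inequality by a spectral gap, which involves no bound on the curvature.

**Lemma 4.3.** *Let $0<\lambda<f(x_0)$, $r\ge I(\lambda,\lambda+\tau)$ and $S\ge I(\lambda,f(x_0))$. Suppose that Assumption 4.1 holds on $\mathcal B(x_0,7\kappa S)$, and let $\mathcal D=\{x:\|x-x_0\|<S,\ f(x)>\lambda\}$. Then every $u\in H_0^1(\mathcal D)$ satisfies*
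$$\|u\|_{L^2(\nu)}\le9\Lambda r\,\|\nabla u\|_{L^2(\nu)}.$$

## 5. Application to Deep Learning

### 5.1. Assumptions on the Network and Loss

Let $f(\theta)=\frac1n\sum_{i=1}^n\ell(g_\theta(x_i),y_i)$, where $g_\theta(x_i)\in\mathbb R^l$ and $\ell$ is cross-entropy. The *margins* are the functions $g_\theta(x_i)_{y_i}-g_\theta(x_i)_{y'}$ with $y'\ne y_i$. The same proofs cover the logistic loss, with scalar outputs and margins $y_ig_\theta(x_i)$.

**Assumption 5.1.** On $\mathcal B(\theta_0,R)$, each map $\theta\mapsto g_\theta(x_i)$ is $L_g$-Lipschitz and has a $\beta_g$-Lipschitz Jacobian $J_i$. Moreover, one of the following holds on this ball:

- (i) *Uniform conditioning:* the tangent kernel $(J_iJ_j^\top)_{i,j}$ has smallest eigenvalue at least $\mu>0$.
- (ii) *Common direction:* every margin has derivative at least $\gamma>0$ along a fixed unit vector $w$.

Case (i) is the setting of Scaman et al. (2022). Case (ii) holds globally, on linearly separable data, for linear models and for two-layer networks with fixed output weights and a smoothed leaky ReLU.

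**Lemma 5.2.** *Define the soft margin $z$ by $f=\log(1+e^{-z})$. Under Assumption 5.1, $z$ is $(\sqrt2\beta_g+4L_g^2)$-smooth on the ball, and*
$$a\le\|\nabla z\|\le L .$$
*Here $L=\sqrt2L_g$, with $a=\sqrt\mu/n$ in case (i) and $a=\gamma/n$ in case (ii). Assumption 4.1 holds with $\varphi(x)=a(1-e^{-x})$ and $\kappa=L/a$, and it is directional in case (ii).*

Unless stated otherwise, constants in this section depend only on $n$, $l$, $L_g$, $\beta_g$, $\mu$ or $\gamma$, $\Delta$, $\sigma$ and $\delta$. They do not depend on $d$, $\eta$ or $\varepsilon$. We do not optimize the dependence on $\delta$.

### 5.2. Convergence Rates in Fixed Dimension

**Proposition 5.3.** *Suppose that Assumptions 3.1 and 5.1 hold with $R\ge C\mathsf Q\log(1/\varepsilon)$, and that*
$$\varepsilon^{1/3}\le\eta\le\frac{c}{d\sqrt{\mathsf Q}\,\log(1/\varepsilon)}. \tag{2}$$
*Then, with probability at least $1-\delta$,*
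$$c\,\frac{\log^2(1/\varepsilon)}{\eta^2}\le\mathcal T_\varepsilon\le Cd\mathsf Q\,\frac{\log^2(1/\varepsilon)}{\eta^2}.$$
*In particular, the largest step in (2) gives $\mathcal T_\varepsilon\le Cd^3\mathsf Q^2\log^4(1/\varepsilon)$.*

For fixed $d$, the required radius is $O(\log(1/\varepsilon))$, which is no more than in the $\widetilde O(\varepsilon^{-4})$ bound of Scaman et al. (2022). The prefactors are polynomial in $d$ in case (ii), and exponential in case (i).

### 5.3. Dimension-Free Convergence Rates

**Proposition 5.4.** *Suppose that Assumption 5.1 holds with $R\ge C\log(1/\varepsilon)$, and that $\eta\le c\min\{1,\varepsilon/\sigma^2\}$. For any noise of variance at most $\sigma^2$, with probability at least $1-\delta$, we have $\mathcal T_\varepsilon\le C/(\eta\varepsilon)$ and the iterates up to $\mathcal T_\varepsilon$ stay within distance $C\log(1/\varepsilon)$ of $\theta_0$. If $\sigma=0$ and $\varepsilon\le c$, then also $\mathcal T_\varepsilon\ge c/(\eta\varepsilon)$.*

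This gives $O(\varepsilon^{-2})$ for SGD in every dimension. The next result shows that this rate is optimal, and that the exponential factor in case (i) is unavoidable.

**Proposition 5.5.** *For $\theta=(u,v)\in\mathbb R\times\mathbb R^{d-1}$, let*
$$g(\theta)=u+3\Big(1-\frac1s\Big)\sin u-4s,\qquad s=\sqrt{1+\|v\|^2},$$
*and let $f=\log(1+e^{-g})$ and $\theta_0=0$. This one-sample model satisfies Assumption 5.1(i) on $\mathbb R^d$ with universal constants. There are universal $c,C$ such that, under Assumption 3.1, for all $d\ge C$, $\sigma\le c$, $\varepsilon\le c$ and $\eta\le1/20$,*
$$\mathbb P\big(\mathcal T_\varepsilon\ge\min\{c\sigma^2\varepsilon^{-2},\,e^{cd}\}\big)\ge0.9 .$$

GD makes progress on this model along the axis $v=0$. Isotropic noise pushes $v$ away from the axis, into a region where the oscillating term blocks the coordinate $u$.

**Corollary 5.6.** *Under Assumptions 3.1 and 5.1(i) with $R\ge C\mathsf Q\log(1/\varepsilon)$, a well-chosen constant step gives, with probability at least $1-\delta$,*
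$$\mathcal T_\varepsilon\le C\min\{\varepsilon^{-2},\ e^{Cd}\log^4(1/\varepsilon)\}.$$

Together with Proposition 5.5, this places the worst-case transition at $d\asymp\log(1/\varepsilon)$. Well below it, SGD beats GD on every model. Well above it, SGD can be quadratically slower.

### 5.4. Convergence Rates for Nearly Linear Models

The radius in Proposition 5.3 grows with $d$, so that result does not apply to wide networks in the lazy regime. For these networks, $\beta_g$ tends to zero with the width (Liu et al., 2020), and a different argument is available.

**Proposition 5.7.** *Fix any $\eta>0$ and $\underline\sigma>0$. Suppose that $\|\xi_k\|\le\sigma$ almost surely, and that $\mathbb E_k\langle\xi_k,\nabla z^j(\theta_k)\rangle^2\ge\underline\sigma^2$ for every margin $z^j$, as long as $\theta_k\in\mathcal B(\theta_0,R)$. Suppose that Assumption 5.1(i) holds with $R\ge C\log(1/\varepsilon)$ and $\beta_g\le c/\log(1/\varepsilon)$, and that $\varepsilon\le c$. Then, with probability at least $1-\delta$,*
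$$c\log^2(1/\varepsilon)\le\mathcal T_\varepsilon\le C\log^2(1/\varepsilon).$$
*Here $c,C$ may also depend on $\eta$ and $\underline\sigma$, but not on $\beta_g$ or $d$.*

An admissible noise is obtained by adding independent random signs to the output gradients before back-propagation. For this noise, uniform conditioning provides $\underline\sigma$.

## 6. Conclusion

When the infimum of the loss lies at infinity, the radius in a Łojasiewicz analysis also determines the time taken by the noisy dynamics. For cross-entropy, this makes SGD exponentially faster than GD in fixed dimension.

Our results concern the best iterate and noise that persists at small loss. They make no claim about the last iterate, plain mini-batch noise or test error. We leave open whether a step independent of $\varepsilon$ achieves $O(\log^2(1/\varepsilon))$ for every uniformly conditioned model.

## A. Proofs

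### A.1. Proofs of the analysis of the diffusion

**Proof of Lemma 4.3.** By density, we may take $u\in C_c^1(\mathcal D)$. Let $m(x)=I(\lambda,f(x))$. Then $1\le\|\nabla m\|\le\kappa$, and $0<m\le S+\kappa S\le2\kappa S$ on $\mathcal D$.

Fix $x\in\mathcal D$, and let $\Gamma_s$ solve $\dot\Gamma=-\nabla m/\|\nabla m\|^2$ with $\Gamma_0=x$. Draw $Z$ uniformly from the unit ball and set
$$y_s=\Gamma_s+\frac{s}{2\kappa}Z,\qquad 0\le s\le2m(x).$$
Both curves have speed at most $3/2$, so they stay in $\mathcal B(x_0,7\kappa S)$. Since $m(\Gamma_s)=m(x)-s$, we have $m(y_s)\le m(x)-s/2$. In particular, $u$ vanishes at the endpoint of $y$.

The potential $V$ is an increasing function of $m$, with derivative $\varphi(f)/\tau$. Where $m\ge r$, we have $f\ge\lambda+\tau$, so this derivative is at least $\varphi(\lambda+\tau)/\tau\ge1/r$. Because $s/2\le m(x)$, it follows that
$$V(x)-V(y_s)\ge\Big(\frac s{2r}-1\Big)_+ .$$
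Put $G=\|\nabla u\|e^{-V/2}$ and $k(s)=\exp(-\frac12(\frac s{2r}-1)_+)$, so that $\int_0^\infty k=6r$. Integrating $\nabla u$ along $y$ gives
$$|u(x)|e^{-V(x)/2}\le\frac32\int_0^{2m(x)}k(s)\,\mathbb E\,G(y_s)\,ds .$$

The point $y_s$ is uniform on a ball of radius $s/(2\kappa)$ contained in $\mathcal B(x,s+s/(2\kappa))$. Let $A_s(x)$ be the average of $G^2$ over the larger ball. The ratio of volumes is $(2\kappa+1)^d$, so $\mathbb E\,G(y_s)\le\Lambda A_s(x)^{1/2}$. Also $\int A_s\,dx=\int G^2dx$. Minkowski's inequality now gives the claim, with constant $\frac32\cdot6r\cdot\Lambda$.

In the directional case, take $y_s=x+sw$ and $A_s(x)=G(x+sw)^2$ instead. ∎

We next turn the spectral gap into an estimate from a single starting point.

**Lemma A.1.** *Let $0<\lambda<f(x_0)$ and $r\ge\max\{I(\lambda,\lambda+\tau),I(\lambda,f(x_0))\}$. Suppose that $V\le V_0$ and $\|\nabla V\|\le1/\rho$ on $\mathcal B(x_0,\rho)$, where $\rho\le r$. Let*
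$$H\ge C\Big(V_0+d\log\frac{d\Lambda r}{\rho\delta}\Big),\qquad S=H\Lambda r,$$
*with $C$ universal, and suppose that Assumption 4.1 holds on $\mathcal B(x_0,7\kappa S)$. With probability at least $1-\delta$, the diffusion started at $x_0$ reaches $\{f\le\lambda\}$ by time $2H\Lambda^2r^2$, without leaving $\mathcal B(x_0,S)$.*

*Proof.* Let $\mathcal D$ be as in Lemma 4.3, and let $\zeta$ be the exit time from $\mathcal D$. Put $T=H\Lambda^2r^2$ and $\alpha=1/(18\Lambda r)$. Since $V>0$, we have $\nu(\mathcal D)\le(2S)^d$.

*Exit time.* The killed semigroup is self-adjoint on $L^2(\mathcal D,\nu)$, with Dirichlet form $\int\|\nabla u\|^2d\nu$ on $H_0^1(\mathcal D)$ (Fukushima et al., 2011, Section 4.4). By Lemma 4.3, its norm at time $T$ is at most $e^{-4\alpha^2T}$. Hence
$$\int_{\mathcal D}\mathbb P_x(\zeta>T)^2\,d\nu\le e^{-H/41}(2S)^d. \tag{3}$$

*Exit place.* Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $\mathcal B(x_0,S/2)$ and to $1$ on the sphere of radius $S$. Define
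$$p(x)=\mathbb E_x\chi(X_\zeta),\qquad \omega(x)=\big(e^{-\alpha\|x-x_0\|}-e^{-\alpha S/2}\big)_+ .$$
First replace $\mathcal D$ by a smooth, relatively compact open subset. Then $p$ is the classical solution of $\operatorname{div}(e^{-V}\nabla p)=0$ with boundary value $\chi$, and $p\omega$ vanishes on the boundary. Testing the equation against $p\omega^2$ and using Lemma 4.3 gives
$$4\alpha^2\!\int p^2\omega^2d\nu\le\int\|\nabla(p\omega)\|^2d\nu=\int p^2\|\nabla\omega\|^2d\nu\le2\alpha^2\!\int p^2(\omega^2+e^{-\alpha S})\,d\nu .$$
We rearrange, let the subset increase to $\mathcal D$, and apply dominated convergence. This yields
$$\int_{\mathcal D}p^2\omega^2\,d\nu\le e^{-H/18}(2S)^d. \tag{4}$$

Let $q(x)$ be the probability that the diffusion from $x$ fails to reach $\{f\le\lambda\}$ by time $T$ inside $\mathcal B(x_0,S)$. Then $q\le\mathbb P_x(\zeta>T)+p$ on $\mathcal D$, and $q=0$ where $f\le\lambda$. On $\mathcal B(x_0,\rho)$ we have $\omega\ge1/2$. So (3) and (4) give
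$$\int_{\mathcal B(x_0,\rho)}q^2\,dx\le10\,e^{V_0-H/41}(2S)^d .$$

*Starting from $x_0$.* Let $t_0=\delta\rho^2/(16d)$, and let $E$ be the event that $X$ stays in $\mathcal B(x_0,\rho)$ until $t_0$. The drift contributes at most $t_0/\rho\le\rho/2$ to the displacement. Doob's inequality then gives
$$\mathbb P(E^c)\le8dt_0/\rho^2=\delta/2. \tag{5}$$
Set the drift to zero outside this ball. By Girsanov's theorem, the law of the path up to $t_0$ has a density with respect to that of $x_0+\sqrt2W$, with second moment at most $e^{t_0/(2\rho^2)}\le2$. By Cauchy-Schwarz,
$$\big(\mathbb E[q(X_{t_0})\mathbf 1_E]\big)^2\le2(4\pi t_0)^{-d/2}\int_{\mathcal B(x_0,\rho)}q^2dx\le20\,e^{V_0-H/41}\Big(\frac{16dH^2\Lambda^2r^2}{\delta\rho^2}\Big)^{d/2}.$$
The choice of $H$ makes this at most $\delta^2/4$. The Markov property at $t_0\le T$ concludes the proof. ∎

Applying Lemma A.1 only once would lose a factor $\log R_\varepsilon$. We avoid this by using dyadic scales.

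**Lemma A.2.** *Let $s_*\ge\max\{I(\tau,2\tau),I(\tau,f(x_0))\}$, and suppose that $s_0:=I(\varepsilon,\tau)\ge s_*$. Suppose that $V\le V_0$ and $\|\nabla V\|\le1/\rho_0$ on $\mathcal B(x_0,\rho_0)$, where $V_0\ge1$ and $\rho_0\le s_*$. Let*
$$H=C\Big(V_0+d\log\frac{\kappa d\Lambda s_*}{\rho_0\delta}\Big),$$
*with $C$ universal, and suppose that Assumption 4.1 holds on $\mathcal B(x_0,\kappa H\Lambda s_0)$. With probability at least $1-\delta$, the diffusion from $x_0$ reaches $\{f\le\varepsilon\}$ by time $H\Lambda^2s_0^2$, without leaving $\mathcal B(x_0,H\Lambda s_0)$.*

*Proof.* Call $I(f(x),\tau)$ the *depth* of $x$. It is $\kappa$-Lipschitz and, when positive, at most $\tau/\varphi(f(x))$. Therefore, if $x$ has depth at least $s>0$,
$$V\le1\quad\text{and}\quad\|\nabla V\|\le2\kappa/s\qquad\text{on }\mathcal B\big(x,s/(2\kappa)\big). \tag{6}$$

Let $s_j=2^{-j}s_0$, choose $J$ with $s_J\in[s_*,2s_*)$, and put $H_0=H/30$. We apply Lemma A.1 in successive stages, using the strong Markov property. Any stage whose goal is already met is skipped.

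- The first stage goes from $x_0$ to depth $s_J$. It uses $r=3s_*$, $\rho=\rho_0$, failure probability $\delta/2$ and parameter $H_0$.
- For $j=J,\dots,1$, a stage goes from depth at least $s_j$ to depth $2s_j$. It uses $r=3s_j$, $\rho=s_j/(2\kappa)$, failure probability $\delta2^{-j-1}$ and parameter $jH_0$.

These choices are admissible by (6), and because $I(\lambda,\lambda+\tau)\le I(\lambda,\tau)+s_*$ for $\lambda\le\tau$.

The total time is at most $18H_0\Lambda^2(s_*^2+\sum_jjs_j^2)\le26H_0\Lambda^2s_0^2$. The total distance is at most $3H_0\Lambda(s_*+\sum_jjs_j)\le9H_0\Lambda s_0$. Each stage uses Assumption 4.1 only within $21\kappa H_0\Lambda s_0$ of its own starting point, hence inside the stated ball. ∎

**Proof of Proposition 4.2.** Apply Lemma A.2 at $x_0=\theta_0$, with $\delta/2$ and the smallest admissible $s_*$. Take $V_0=1+2\Delta/\tau$ and
$$\rho_0=\min\Big\{s_*,\ \frac{I(\Delta,2\Delta)}\kappa,\ \frac{\tau}{\kappa\varphi(2\Delta)}\Big\}.$$
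Then $H\Lambda^2\le C\mathsf Q$, and $s_0/R_\varepsilon\to1$ as $\varepsilon\to0$. This proves the upper bound.

Before reaching $\{f\le\varepsilon\}$, the diffusion visits a first point of depth $s_0/2$. It must then leave the ball of radius $\rho=s_0/(4\kappa)$ around that point. By (6) and (5), this takes time at least $\delta\rho^2/(16d)$, except with probability $\delta/2$. ∎

### A.2. Proofs of the application to neural networks

Write $F=1-e^{-f}=1/(1+e^z)$, so that $\nabla f=-F\nabla z$. A subscript $k$ denotes evaluation at $\theta_k$. Note that $f\le\varepsilon$ if and only if $z\ge z_\varepsilon$, where $z_\varepsilon=-\log(e^\varepsilon-1)\in[\mathsf M-1,\mathsf M]$.

**Proof of Lemma 5.2.** For a sample with softmax vector $p$ and label $y$, we have $\nabla\ell=p-e_y$, $\nabla^2\ell=\operatorname{diag}(p)-pp^\top$ and $p_y=e^{-\ell}$. Thus
$$1-e^{-\ell}\le\|\nabla\ell\|\le\sqrt2(1-e^{-\ell}),\qquad\|\nabla^2\ell\|\le1-p_y^2\le2(1-e^{-\ell}).$$
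Concavity and monotonicity give $\frac1n\sum_i(1-e^{-\ell_i})\le F\le\max_i(1-e^{-\ell_i})$. Hence $\|\nabla f\|\le LF$.

In case (i), $\|\nabla f\|^2\ge\mu n^{-2}\sum_i\|\nabla\ell_i\|^2\ge a^2F^2$, as in Lemma 5.5 of Scaman et al. (2022). In case (ii), $-\langle\nabla f,w\rangle\ge\frac\gamma n\sum_i(1-e^{-\ell_i})\ge aF$.

Along a unit-speed segment, the derivative of $\nabla f$ has norm at most $(\sqrt2\beta_g+2L_g^2)F$ almost everywhere. Differentiating $\nabla z=-\nabla f/F$ gives the smoothness bound. ∎

**Extension.** We replace $z$ by $z\circ\Pi$. Here $\Pi$ is the radial map around $\theta_0$ that fixes $\mathcal B(\theta_0,R-1)$ and sends radius $R-1+t$ to $R-1+\tanh t$ for $t\ge0$. For $R\ge2$, this map is 1-Lipschitz and its derivative has a universal Lipschitz constant.

We may therefore assume that $z$ is globally $L$-Lipschitz and $C$-smooth, with $\|\nabla z\|\ge a$ on $\mathcal B(\theta_0,R-1)$. On the success events below, the iterates reach the target inside that ball, so $\mathcal T_\varepsilon$ is unchanged. The functions $\log f$ and $\log F$ are then $L$-Lipschitz, and
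$$\|\nabla f(y)-\nabla f(x)\|\le CF(x)\|y-x\|e^{L\|y-x\|}. \tag{7}$$

**Lemma A.3.** *Let $y\ge z_0$ and $x,K>0$. With probability at least $1-\eta^2\sigma^2K/x^2$,*
$$\max_{k\le K}z_k\le y+\eta L^2(1+Ke^{-y})+2Lx .$$

*Proof.* With this probability, all partial sums of $\eta\xi_k$ up to time $K$ have norm at most $x$. If $z_j>y$, let $i<j$ be the last index with $z_i\le y$. The gradient step at $i$ has length at most $\eta L$. Those between $i$ and $j$ have length at most $\eta Le^{-y}$. Hence $\|\theta_j-\theta_i\|\le\eta L(1+Ke^{-y})+2x$. ∎

**Proof of Proposition 5.4.** We may assume $\Delta>\varepsilon$. Let $\zeta$ be the minimum of $\mathcal T_\varepsilon$, an integer $K$, and the exit time from $\mathcal B(\theta_0,R_1)$, where $R_1\le R-1$. For $k<\zeta$ we have $F_k\ge\varepsilon/2$. Smoothness and the choice of $\eta$ then give
$$\mathbb E_kz_{k+1}-z_k\ge\eta a^2F_k-C\eta^2(F_k^2+\sigma^2)\ge\eta a^2F_k/2. \tag{8}$$

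Let $N=\mathbb E\zeta$. Bounding the last noise term by $(\sum_{k<\zeta}\|\xi_k\|^2)^{1/2}$ shows that
$$\mathbb E(z_\zeta-z_\varepsilon)_+\le\eta L^2+L\eta\sigma\sqrt N .$$
Let $U(z)=z+e^z$ for $z\le z_\varepsilon$, extended by its tangent beyond $z_\varepsilon$. This function is convex, and $U'(z_k)=1/F_k$ for $k<\zeta$. By (8), $U(z_k)$ gains at least $\eta a^2/2$ per step in expectation. Therefore
$$\eta N\le C\varepsilon^{-1}(1+\eta\sigma\sqrt N).$$
Since $\eta\sigma^2\le\varepsilon$, this implies $N\le C/(\eta\varepsilon)$ and $\eta\sigma\sqrt N\le C$.

Summing (8) now gives $\mathbb E\sum_{k<\zeta}\eta F_k\le C\mathsf M$. Consequently $\mathbb E\|\theta_\zeta-\theta_0\|\le C\mathsf M$. These constants do not depend on $K$ or $R_1$. Markov's inequality proves the upper bound, once $K$ and $R_1$ are large multiples of $1/(\eta\varepsilon)$ and $\mathsf M$.

For $\sigma=0$, apply Lemma A.3 with $\eta L^2\le1$, $y=\mathsf M-3$, $K=e^y/(2\eta L^2)$ and $x\to0$. ∎

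**Proof of Proposition 5.3.** Each of the following five steps is allowed failure probability $\delta/5$. The constant $c$ in (2) is chosen last.

*Step 1: reaching the noise level.* Apply Proposition 5.4 with precision $C_1\eta$, where $C_1$ is a large constant. Within $C/\eta^2$ iterations and distance $C\mathsf M$, SGD reaches a point $x_0$ with
$$f(x_0)\le C_1\eta=A\tau\le1,\qquad A=2dC_1/\sigma^2\ge2 .$$
We restart time at $x_0$.

*Step 2: the diffusion from $x_0$.* Here $I(u,v)=a^{-1}\log\frac{e^v-1}{e^u-1}$. Since $\log f$ is $L$-Lipschitz, Lemma A.2 applies with
$$V_0=3A,\qquad\rho_0=1/(3AL),\qquad s_*=a^{-1}\log(2A)$$
and precision $\varepsilon/3$. Indeed, (2) gives $\tau/\varepsilon\ge\sigma^2/(2d\eta^2)\ge2A$, so that $s_*\le s_0\le C\mathsf M$. We also have $H\Lambda^2\le C\mathsf Q$. Thus the diffusion reaches $\{f\le\varepsilon/3\}$ by time $T=C\mathsf Q\mathsf M^2$, inside $\mathcal B(\theta_0,R-1)$.

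*Step 3: change of measure.* Let $K=\lceil T/h\rceil$, so that $\eta^2K\le Cd\mathsf Q\mathsf M^2$. Interpolate SGD by
$$dY_t=-\nabla V(Y_{kh})\,dt+\sqrt2\,dW_t,\qquad kh\le t\le(k+1)h .$$
Let $D_k$ be the maximum of $\|Y_t-Y_{kh}\|$ over this interval. It is stochastically dominated by $\eta(L+\sigma d^{-1/2}\sup_{t\le1}\|W_t\|)$. Hence, uniformly in $d$,
$$\mathbb E_k\big[D_k^2e^{2LD_k}\big]\le C\eta^2,\qquad\mathbb E_kD_k^4\le C\eta^4. \tag{9}$$

Let $\zeta$ be the minimum of $K$ and the first $k$ with $Y_{kh}\notin\mathcal B(\theta_0,R-1)$. For $k<\zeta$, (7) and (9) give
$$\mathbb E_kf_{k+1}-f_k\le-\eta a^2F_k^2+C\eta^2F_k\le-\eta a^2F_k^2/2+C\eta^3 .$$
Since $f(x_0)\le C\eta$, we obtain $\mathbb E\sum_{k<\zeta}F_k^2\le C(1+\eta^2K)$.

Both $X$ and $Y$ have bounded drift. By Girsanov's theorem, the relative entropy of the law of $Y$ with respect to that of $X$, both stopped at $\zeta h$, equals
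$$\frac14\,\mathbb E\sum_{k<\zeta}\int_{kh}^{(k+1)h}\|\nabla V(Y_t)-\nabla V(Y_{kh})\|^2dt .$$
By (7) and (9), this is at most
$$\frac{Ch\eta^2}{\tau^2}\,\mathbb E\sum_{k<\zeta}F_k^2\le Cd\eta^2(1+\eta^2K)\le Cd^2\mathsf Q\,\eta^2\mathsf M^2 .$$
By (2), the last quantity is as small as we wish. Pinsker's inequality transfers the event of Step 2 from $X$ to $Y$.

*Step 4: returning to the iterates.* By (9), the probability that $D_k>1/L$ for some $k<K$ is at most $CK\eta^4$, which is small by (2). Outside this event, the iterate preceding the hitting time of $Y$ has loss at most $e\varepsilon/3\le\varepsilon$. This proves the upper bound.

*Step 5: lower bound.* Apply Lemma A.3 from $\theta_0$, with $y=\mathsf M/2$, $x=\mathsf M/(8L)$ and $K=c\mathsf M^2/\eta^2$. It gives
$$\max_{k\le K}z_k\le\tfrac34\mathsf M+L^2(\eta+c\mathsf M^2\varepsilon^{1/6}).$$
This is below $\mathsf M-1$, because (2) forces $\varepsilon$ to be small. ∎

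**Proof of Proposition 5.5.** All constants in this proof are universal, and $z=g$. We have
$$\partial_ug=1+3(1-1/s)\cos u,\qquad\nabla_vg=(3s^{-2}\sin u-4)\,v/s .$$
If $s\le6/5$, then $\partial_ug\ge1/2$. Otherwise $\|\nabla_vg\|\ge\|v\|/s\ge1/2$. Also $|\partial_ug|\le4$ and $\|\nabla_vg\|\le7$, and the Hessian is bounded independently of $d$. This verifies Assumption 5.1(i), and we may take $L=9$.

*A barrier.* Put $\varsigma=\eta\sigma$, and let $b$ be a small constant. Let $u_*>0$ be the smallest odd multiple of $\pi$ with $e^{-u_*}\le b\eta\sigma^2$. Then $e^{-u_*}\ge e^{-2\pi}b\eta\sigma^2$. Define
$$B(\theta)=u+\psi(\|v\|^2),\qquad\psi(x)=\tfrac14(1-x/16)_+^2 .$$
Note that $g\le B-1$ and $\|\nabla_vB\|\le0.1$. We show that $B$ stays below $u_*+1/2$ for $e^{cd}$ steps.

Write $\epsilon_k=-\eta\xi_k$, and let $\epsilon_k^v$ be its $v$-component. Fix another small constant $\alpha$. By Gaussian concentration, with probability $1-Ce^{-cd}$, all $k\le e^{cd}$ satisfy
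$$\|\epsilon_k\|\le2\varsigma,\qquad\|\epsilon_k^v\|^2\ge\varsigma^2/2,\qquad|\langle v_k,\epsilon_k^v\rangle|\le\alpha\varsigma\|v_k\| .$$
We work on this event. One step then raises $B$ by at most $4.7\eta+2.2\varsigma\le1/4$.

*Drift near the barrier.* Suppose that $B_k\in[u_*,u_*+1/2]$. Then $\cos u_k\le-3/4$ and $F_k\ge e^{-u_*}/2$.

If $\|v_k\|\le5$, then also $F_k\le Ce^{-u_*}$, so the gradient step has length $O(b\varsigma^2)$. Hence
$$\|v_{k+1}\|^2-\|v_k\|^2=2\langle v_k,\epsilon_k^v\rangle+\|\epsilon_k^v\|^2+O(b\varsigma^2).$$
For small $b$, the last two terms sum to at least $\varsigma^2/4$. Since $\psi'$ is non-positive and Lipschitz,
$$B_{k+1}-B_k\le\langle\nabla B_k,\epsilon_k\rangle+\Big[\eta F_k\,\partial_ug+\tfrac14\psi'(\|v_k\|^2)\varsigma^2\Big]+C(\alpha^2+\varsigma^2)\varsigma^2 .$$
This inequality also holds when $\|v_k\|>5$, because $\psi$ then vanishes before and after the step.

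We bound the bracket in two cases.

- If $\|v_k\|^2\le8$, then $\psi'\le-1/64$, and the bracket is at most $(Cb-1/256)\varsigma^2$.
- If $\|v_k\|^2>8$, then $s>3$ and $\partial_ug\le-1/2$. The bracket is at most $-e^{-2\pi}b\varsigma^2/4$.

Choose $b$ small, and then $\alpha$ and $\sigma$ small. For some $c_1>0$, we obtain
$$B_{k+1}-B_k\le\langle\nabla B_k,\epsilon_k\rangle-c_1\varsigma^2 .$$

*No crossing.* The variable $\langle\nabla B_k,\epsilon_k\rangle$ is conditionally a centered Gaussian with variance at most $2\varsigma^2/d$. For each $i$, the exponential supermartingale inequality gives
$$\mathbb P\Big(\sup_{j>i}\sum_{k=i}^{j-1}\big(\langle\nabla B_k,\epsilon_k\rangle-c_1\varsigma^2\big)>\tfrac18\Big)\le e^{-c_1d/8}.$$
Take a union bound over $i\le e^{cd}$, reducing $c$ if necessary. The sequence $B_k$ starts below $u_*$. Each time it enters $[u_*,u_*+1/2]$, it does so below $u_*+1/4$, and it then rises by at most $1/8$ before leaving.

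Thus $g\le u_*$, and so $f\ge c_2\eta\sigma^2$, for $e^{cd}$ steps. This proves the claim when $\varepsilon<c_2\eta\sigma^2$.

*Small steps.* If $\varepsilon\ge c_2\eta\sigma^2$, apply Lemma A.3 with $y=\mathsf M-8$, $x=1/18$ and $K=c_3/(\eta\varepsilon)$. For small $c_3$, it shows that $\max_{k\le K}z_k<\mathsf M-1$ with probability at least $0.9$. Finally, $K\ge c_2c_3\sigma^2\varepsilon^{-2}$. ∎

**Proof of Corollary 5.6.** Proposition 5.4 gives the first term. Proposition 5.3 gives the second whenever the range (2) is non-empty. If that range is empty, then $\varepsilon^{-1/4}\le Cd\sqrt{\mathsf Q}$, so $\varepsilon^{-2}\le e^{Cd}$ and Proposition 5.4 suffices. ∎

**Proof of Proposition 5.7.** Put $M=\log(l/\varepsilon)$. If all margins are at least $M$, then $f\le\varepsilon$. We have
$$-\nabla f=\sum_jp^j\nabla z^j,\qquad0\le p^j\le e^{-z^j}/n,\qquad p:=\sum_jp^j\le1 .$$
Moreover, $p\ge1/(2n)$ whenever some margin is negative.

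Let $A$ be a large constant. The constants $C$ in the next three steps do not depend on $A$. We may take $R=A^2M$ and assume $\beta_gR^2\le M$. Let $K=\lceil A^2M^2\rceil$, and let $\zeta$ be the minimum of $K$, $\mathcal T_\varepsilon$ and the exit time from $\mathcal B(\theta_0,R/2)$. Steps are bounded, so $\theta_\zeta\in\mathcal B(\theta_0,R)$ for small $\varepsilon$. Define
$$P=\mathbb E\sum_{k<\zeta}p_k,\qquad D^2=\mathbb E\|\theta_\zeta-\theta_0\|^2 .$$

*Total drift.* By uniform conditioning, there is a vector $w$ with $\|w\|\le\sqrt{n/\mu}$ and $J_i(\theta_0)w=e_{y_i}$ for all $i$. Since $\beta_gR\le A^{-2}$, we have $\langle\nabla z^j,w\rangle\ge1/2$ on the ball. Therefore $\eta P/2\le\mathbb E\langle\theta_\zeta-\theta_0,w\rangle$, which gives $P\le CD$.

*Distance.* Smoothness and $z^j(\theta_0)\ge-n\Delta$ give
$$\langle\nabla z^j(\theta),\theta-\theta_0\rangle\le z^j(\theta)+n\Delta+M .$$
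Splitting the margins at $M$ gives $\sum_jp^jz^j\le Mp+M\varepsilon$. Expanding $\|\theta_{k+1}-\theta_0\|^2$ and summing, we obtain $D^2\le C(MP+K)$. It follows that $D+P\le CAM$.

*Occupation time.* The function $\Phi(x)=\sqrt{M^2+x^2}$ is convex and 1-Lipschitz, and $\Phi''\ge1/(12M)$ on $[-2M,2M]$. Each margin evolves as
$$z^j_{k+1}=z^j_k-\eta\langle\nabla z^j_k,\xi_k\rangle+O(p_k+\beta_g).$$
The noise term has absolute value at most $M$ for small $\varepsilon$. Hence
$$\mathbb E_k\Phi(z^j_{k+1})-\Phi(z^j_k)\ge\frac{\eta^2\underline\sigma^2}{24M}\mathbf 1\{|z_k^j|\le M\}-C(p_k+\beta_g).$$
Summing over $k<\zeta$, the expected number of steps with $|z^j_k|\le M$ is at most
$$CM(D+P+\beta_gK)\le CAM^2 .$$

*Conclusion.* At every $k<\zeta$, either some margin lies in $[-M,M]$ or $p_k\ge1/(2n)$. So $\mathbb E\zeta\le CAM^2$. Markov's inequality gives $\mathbb P(\zeta=K)\le C/A$ and $\mathbb P(\|\theta_\zeta-\theta_0\|>R/2)\le C/A^2$. Taking $A$ large proves the upper bound. The lower bound follows from Lemma A.3, as in Step 5 of the proof of Proposition 5.3. ∎
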